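# Minimax estimation of the conditional density function under stochastic monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional density when the response is stochastically increasing in $d$ covariates and no smoothness in the covariates is assumed. As a function of the response on a compact interval, the density lies in a fixed Hölder ball of order $\beta$. The covariates have continuous margins and, if $d\ge2$, a bounded copula density. The minimax mean integrated squared error is shown to be of exact order $n^{-\rho}$, where $\rho=\min[2\beta/\{(d+2)\beta+d+1\},1/d]$. One estimator, which needs only upper bounds for $\beta$ and for the radius of the ball, attains this rate without logarithmic factors. For a single covariate we also study methods that estimate the conditional distribution function one threshold at a time and then apply a kernel of bounded $L_1$ norm. With a nonrandom kernel of small support, such a method can be rate optimal if and only if $\beta\le1$. Kernel smoothing of isotonic distributional regression is polynomially suboptimal for every $\beta$, even if the kernel and its global bandwidth are chosen from the data.

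*AMS subject classifications:* 62G05, 62G07, 62G20

*Keywords:* Adaptive estimation, Conditional density, Copula, Isotonic distributional regression, Stochastic order

## 1. Introduction

Consider a real response $Y$ and a covariate vector $X\in\mathbb R^d$. Write $F_x(y)=\Pr(Y\le y\mid X=x)$ and $f_x=F_x'$. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ we estimate $f_x$ on a compact interval, taken to be $[0,1]$. Errors are measured by

$$\|g\|^2=\int\!\!\int_0^1 g^2(x,y)\,dy\,P_X(dx).$$

For $d=1$, with copula $C$ and continuous margins $F$ and $G$, one has $F_x(y)=C^{(1)}\{F(x),G(y)\}$, where $C^{(1)}=\partial C(u,v)/\partial u$. Faugeras [11] built an estimator of $f_x$ on the derivative of this identity. Janssen, Swanepoel and Veraverbeke [14] take a Bernstein estimator $\widehat F_x$ of $F_x$ and smooth it with a kernel $K$, in which we absorb the bandwidth:

$$\widetilde f_x(y)=\int K(y-t)\,\widehat F_x(dt)=\int K'(y-t)\widehat F_x(t)\,dt. \tag{1}$$

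Both analyses require smoothness in the covariate.

The six copulas simulated in [14] share a property that those analyses do not use. They are concave in $u$, so that $Y$ is stochastically increasing in $X$. This property is the basis of isotonic distributional regression, which estimates $F_x$ without tuning parameters [4,13,17]. Walz et al. [20] obtain predictive densities by applying (1) to that estimator.

This raises two questions that, to our knowledge, are open. How well can $f_x$ be estimated if stochastic monotonicity replaces smoothness in the covariates? And can construction (1) reach the best rate?

Our estimator is defined as follows. Put $n'=\lfloor n/2\rfloor$ and let $\widehat U(x)\in[0,1)^d$ have coordinates

$$\widehat U_a(x)=\frac1{n-n'+1}\sum_{i>n'}\mathbf 1(X_{ia}\le x_a).$$

Let $\mathcal D_\ell$ be the partition of $[0,1)^d$ into half-open cubes of side $2^{-\ell}$. Only the depths $0\le\ell\le\bar\ell=\lfloor(\log_2n)/\max(d,4/3)\rfloor$ are used. For a cube $Q$ of volume $|Q|$, set

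$$Q^*=\{x:\widehat U(x)\in Q\},\qquad \delta_Q=(n|Q|)^{-1/2}.$$

Fix an integer $\beta_0\ge3$. Let $(\psi_{jk})$ be the orthonormal wavelet basis of $L_2[0,1]$ from [6] with $\beta_0$ vanishing moments, with the scaling functions placed at level $j=0$. It has the following properties.

- Level $j$ has $O(2^j)$ members, which are continuously differentiable on $[0,1]$.
- They are supported in closed intervals $I_{jk}\subset[0,1]$ that have length of order $2^{-j}$ and bounded overlap within the level.
- One has $|\psi_{jk}|=O(2^{j/2})$ and $|\psi'_{jk}|=O(2^{3j/2})$.
- For $j\ge1$ they are orthogonal to all polynomials of degree less than $\beta_0$.

We set $\psi_{jk}=0$ outside $[0,1]$. Given a bound $L$ on the density, put

$$B_j=L\max_k\|\psi_{jk}\|_1,\qquad B=\sup_jB_j\Big\|\sum_k|\psi_{jk}|\Big\|_\infty<\infty.$$

A *labelled tree* $T$ has root $[0,1)^d$, and each of its nodes is either a leaf or is split into its $2^d$ dyadic children. Each node $Q$ carries a label $v_Q\in\delta_Q\mathbb Z\cap[-B_j,B_j]$. The tree represents the function $v_T$ that equals $v_Q$ on $Q^*$ for every leaf $Q$. Its penalty is

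$$\operatorname{pen}(T)=\sum_{Q\in T}\big\{3+2\ln(1+|v_Q-v_{Q^-}|/\delta_Q)\big\},$$

where $Q^-$ is the parent of $Q$, and $v_{Q^-}=0$ for the root.

Let $\mathcal G_j$ consist of the functions $g(x,y)=\sum_kv_{T_k}(x)\psi_{jk}(y)$, with $\operatorname{pen}(g)=\sum_k\operatorname{pen}(T_k)$, together with the zero function, which has penalty $0$. With $A=16(B^2+B+L)$, define

$$\widehat f=\sum_{j\le\log_2n}\widehat g_j,\qquad \widehat g_j\in\operatorname*{argmin}_{g\in\mathcal G_j}\Big[\sum_{i\le n'}\Big\{\int_0^1g^2(X_i,y)\,dy-2g(X_i,Y_i)\Big\}+A\operatorname{pen}(g)\Big]. \tag{2}$$

This estimator is smooth in $y$ and uses the covariates only through their ranks. The criterion is additive over $k$ and over parent–child pairs, so dynamic programming computes it in polynomial time.

Section 2 determines the minimax rate and shows that (2) attains it. Section 3 treats the second question.

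## 2. Minimax properties of the conditional density estimator

Below, $c$ and $C$ denote positive constants that depend only on the basis and on the parameters fixed in the statement being proved.

**Theorem 1.** *Fix $d\ge1$, $0<\beta\le\beta_0$, $L\ge2$ and $\kappa\ge1$. Let $\mathcal P$ be the set of laws of $(X,Y)$ with the following properties.*

(a) *$F_x(y)\ge F_{x'}(y)$ for all $y$ whenever $x\le x'$ coordinatewise in $\mathbb R^d$.*

(b) *For every $x$, the restriction of $F_x$ to $[0,1]$ has a derivative $f_x$. With $p=\lceil\beta\rceil-1$, the functions $f_x,\dots,f_x^{(p)}$ are bounded by $L$, and $|f_x^{(p)}(y)-f_x^{(p)}(y')|\le L|y-y'|^{\beta-p}$.*

(c) *$X$ has continuous margins and, if $d\ge2$, a copula density bounded by $\kappa$.*

*Put $\Lambda=(d+2)\beta+d+1$ and $\rho=\min(2\beta/\Lambda,1/d)$. Then, for all large $n$,*

$$c\,n^{-\rho}\le\inf_{\check f}\sup_{\mathcal P}\mathrm E\|\check f-f\|^2\le\sup_{\mathcal P}\mathrm E\|\widehat f-f\|^2\le C\,n^{-\rho},$$

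*where the infimum is over all estimators. For a single covariate, $\rho=2\beta/(3\beta+2)$.*

**Proof.** For the upper bound we condition on the observations that define $\widehat U$. If $I$ is a dyadic interval of length $2^{-\bar\ell}$, then $P_X(\widehat U_a\in I)$ is a sum of $(n-n'+1)|I|+O(1)$ uniform spacings, and $n|I|\ge n^{1/4}$. By Chernoff's bound, all these probabilities are at most $2|I|$, except on an event of probability at most $Cn\exp(-cn^{1/4})$. That event is negligible because the loss is always $O(\ln^2n)$. By (c), we may therefore assume that every $Q^*$ is nonempty and that $P_X(Q^*)\le C|Q|$.

*Step 1: an oracle inequality.* Let $\theta_{jk}(x)=\int_0^1f_x\psi_{jk}$ and $g_j=\sum_k\theta_{jk}\psi_{jk}$. We claim that

$$\mathrm E\|\widehat g_j-g_j\|^2\le2\min_{g\in\mathcal G_j}\big[\|g-g_j\|^2+A\{\operatorname{pen}(g)+1\}/n'\big]. \tag{3}$$

For every real $v'$ one has $\sum_{v\in\delta\mathbb Z}(1+|v-v'|/\delta)^{-2}<4$. Hence the sum of $e^{-\operatorname{pen}}$ over the labellings of a tree with $q$ nodes is at most $2^{-q}$. The tree shapes have a prefix code with one bit per node. It follows that $\sum_{g\in\mathcal G_j}e^{-\operatorname{pen}(g)}\le2$.

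Define

$$\Gamma_i(g)=\int_0^1(g^2-g_j^2)(X_i,y)\,dy-2(g-g_j)(X_i,Y_i).$$

Both $g$ and $g_j$ are bounded by $B$, and so

$$\mathrm E\Gamma_i(g)=\|g-g_j\|^2,\qquad|\Gamma_i(g)|\le A/2,\qquad \mathrm E\Gamma_i^2(g)\le(A/2)\|g-g_j\|^2.$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathrm Ee^{-\Gamma_i(g)/A}\le\exp\{-\|g-g_j\|^2/(2A)\}$. Therefore

$$\mathrm E\sum_{g\in\mathcal G_j}\exp\Big\{\frac{n'\|g-g_j\|^2}{2A}-\frac1A\sum_{i\le n'}\Gamma_i(g)-\operatorname{pen}(g)\Big\}\le2.$$

Retain the term $g=\widehat g_j$, apply Jensen's inequality, and use that $\widehat g_j$ minimizes $\sum_i\Gamma_i(g)+A\operatorname{pen}(g)$. This gives (3).

*Step 2: oscillations of a monotone function.* Let $O(Q,t)$ be the oscillation of $x\mapsto F_x(t)$ on $Q^*$. Call a sequence of cubes a chain if each lies strictly below the next in every coordinate. By (a), the oscillations along a chain add up to at most $1$. Splitting $\mathcal D_\ell$ into its diagonals yields

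$$\sum_{Q\in\mathcal D_\ell}O(Q,t)\le d\,2^{\ell(d-1)}. \tag{4}$$

We also need a version that covers many depths at once. For finite sequences of depths $\ell_1\ge\ell_2\ge\cdots$ and of positive numbers with $\sigma_{j+1}\le\sigma_j/2$,

$$\sum_j\sigma_j2^{-\ell_j(d-1)}\,\#\{Q\in\mathcal D_{\ell_j}:O(Q,t)\ge\sigma_j\}\le10^d. \tag{5}$$

To prove this, fix a line $\{z+s(1,\dots,1):s\in\mathbb R\}$ with $z\in[-1,1]^{d-1}\times\{0\}$. Consider the pairs $(j,Q)$ counted in (5) for which $Q$ meets the line. For each, choose a point of intersection, with parameter $s$, and attach to the pair the interval $(s-2^{-\ell_j},s+2^{-\ell_j})$. Go through the pairs in order of increasing $j$, and keep a pair if its interval is disjoint from those already kept. When ordered along the line, the kept cubes form a chain. Their weights $\sigma_j$ therefore add up to at most $1$.

The interval of any pair $(j',Q')$ meets that of a kept pair $(j,Q)$ with $j\le j'$. As $\ell_j\ge\ell_{j'}$, the cube $Q'$ then comes within sup-distance $2\cdot2^{-\ell_{j'}}$ of the point chosen in $Q$. For given $(j,Q)$ and $j'$ there are at most $5^d$ such cubes. Since $\sum_{j'\ge j}\sigma_{j'}\le2\sigma_j$, the total weight of all pairs on the line is at most $2\cdot5^d$.

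A cube of depth $\ell$ meets the line for a set of $z$ of measure at least $2^{-\ell(d-1)}$. Integration over $z$ proves (5). For $d=1$ there is only one line and no integration is needed.

*Step 3: oscillations of the coefficients.* Put $\tau_j=2^{-j(\beta+1)}$. Condition (b) and the vanishing moments give

$$|\theta_{jk}(x)|\le C2^{j/2}\tau_j. \tag{6}$$

Let $\mu_j$ be Lebesgue measure on $[0,1]$ plus masses $2^{-j}$ at $0$ and $1$. Let $o_{jk}(Q)$ be the oscillation of $\theta_{jk}$ on $Q^*$. We show that

$$o_{jk}(Q)\le C2^{3j/2}\int_{I_{jk}}w_j(Q,t)\,\mu_j(dt),\qquad w_j(Q,t)=\min\{O(Q,t),\tau_j\}. \tag{7}$$

Take $x,x'\in Q^*$ and let $\Delta=F_x-F_{x'}$. On $I_{jk}$, the function $\Delta$ is within $C_1\tau_j$ of a Taylor polynomial $P$ of degree at most $\lceil\beta\rceil$. By Markov's inequality for the derivative of a polynomial, $|P|\ge\max_{I_{jk}}|P|/2$ on a subinterval of length $c2^{-j}$.

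If $\max_{I_{jk}}|P|\ge2(C_1+1)\tau_j$, then $|\Delta|\ge\tau_j$ on that subinterval, and (7) follows from (6). Otherwise $|\Delta|\le C\tau_j$ on $I_{jk}$, so that $|\Delta|\le Cw_j(Q,\cdot)$ there. The required bound then follows from

$$\theta_{jk}(x)-\theta_{jk}(x')=[\Delta\psi_{jk}]_0^1-\int_0^1\Delta\psi'_{jk}.$$

*Step 4: the number of large oscillations.* For real $m>0$, let $N(m)$ be the number of triples $(j,k,Q)$ with $o_{jk}(Q)>(m|Q|)^{-1/2}$. We claim that

$$N(m)\le Cm^{1-\rho}. \tag{8}$$

The function $N$ is nondecreasing and, by (6), vanishes for $m\le c$. We may thus take $m\ge1$.

Let $N_{j\ell}$ count the triples of level $j$ and depth $\ell$, and put $\delta_\ell=m^{-1/2}2^{\ell d/2}$. By (6), $N_{j\ell}=0$ unless $2^{\ell d}\le C_2m2^{-j(2\beta+1)}$. Let $\ell(j)$ be the largest integer satisfying this inequality, and write $\ell=\ell(j)-i$ with $i\ge0$. Counting all pairs $(k,Q)$ gives

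$$N_{j\ell}\le C2^{j+\ell d}\le Cm2^{-2\beta j}2^{-id}. \tag{9}$$

For a small constant $c_2$, the values of $w_j$ below $c_22^{-j/2}\delta_\ell$ contribute at most $\delta_\ell/2$ to the right side of (7). Summing over $k$ and $Q$, and using $\mu_j\le\mu_0$, we find

$$N_{j\ell}\le CW_{j\ell}\int2^{-\ell(d-1)}\sum_{Q\in\mathcal D_\ell}w_j\,\mathbf 1(w_j\ge c_22^{-j/2}\delta_\ell)\,d\mu_0, \tag{10}$$

where

$$W_{j\ell}=2^{3j/2}2^{\ell(d-1)}/\delta_\ell\le Cm2^{-2\beta j}(2^{j\Lambda}/m)^{1/d}\,2^{-i(d/2-1)}.$$

Suppose first that $2\beta d<\Lambda$. By (4) and (10), $N_{j\ell}\le CW_{j\ell}$. Combining this with (9) gives, for every $\gamma\in[0,1]$,

$$N_{j\ell}\le Cm2^{-2\beta j}(2^{j\Lambda}/m)^{\gamma/d}\,2^{-i\{d-\gamma(d+2)/2\}}.$$

When $2^{j\Lambda}>m$, take $\gamma=0$. Otherwise take a fixed $\gamma$ strictly between $2\beta d/\Lambda$ and $\min\{1,2d/(d+2)\}$. All sums over $i$ and $j$ are then geometric, and $N(m)\le Cm^{1-2\beta/\Lambda}$.

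Suppose next that $2\beta d\ge\Lambda$, which forces $d\ge3$. Now $W_{j\ell}\le Cm^{1-1/d}2^{-i(d/2-1)}$. Moreover $2^{-j/2}\delta_\ell\ge c\tau_j2^{-id/2}$ and $w_j\le\tau_j$, so the summand in (10) is at most

$$2\sum_{0\le a\le C(i+1)}2^{-a}\tau_j\,\mathbf 1\{O(Q,t)\ge2^{-a}\tau_j\}.$$

For fixed $i$, $a$ and $t$, sum over $j$ by applying (5) with $\ell_j=\ell(j)-i$ and $\sigma_j=2^{-a}\tau_j$. This yields

$$N(m)\le Cm^{1-1/d}\sum_{i\ge0}(i+1)2^{-i(d/2-1)}\le Cm^{1-1/d},$$

and (8) is proved.

*Step 5: choice of the trees.* Define $J$ by $2^J\le n^{1/\Lambda}<2^{J+1}$. For $j>J$ use $g=0$ in (3). By (6), $\sum_{j>J}\|g_j\|^2\le Cn^{-2\beta/\Lambda}$, which also covers the levels omitted from (2).

For $j\le J$ and each $k$, grow a tree from the root by splitting $Q$ whenever its depth is less than $\bar\ell$ and $o_{jk}(Q)>\delta_Q$. To label $Q$, take any value of $\theta_{jk}$ on $Q^*$ and round it towards zero in $\delta_Q\mathbb Z$. Then $|v_Q-v_{Q^-}|\le o_{jk}(Q^-)+2\delta_Q$ for every node other than the root. The children of a split node $Q$ therefore have total penalty at most $C\sum_{i\ge0}\mathbf 1\{o_{jk}(Q)>2^i\delta_Q\}$, and each root has penalty at most $C\ln n$. By (8), and since $1-\rho>1/\Lambda$, the penalties of all trees add up to at most

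$$C2^J\ln n+C\sum_{i\ge0}N(4^{-i}n)\le Cn^{1-\rho}.$$

This also bounds the number of leaves.

A leaf contributes at most $C|Q|\{o_{jk}(Q)+\delta_Q\}^2$ to the squared approximation error. This is $O(1/n)$ if $o_{jk}(Q)\le\delta_Q$. All other leaves have depth $\bar\ell$. If $d\ge2$ they have volume $O(1/n)$, so the same bound holds. If $d=1$, then by (4), (6) and (7) they contribute in total at most

$$Cn^{-3/4}\sum_{j\le J}2^{j(1-\beta)}\le Cn^{-\rho}.$$

The last inequality uses $\rho<2/3$ when $\beta\ge1$, and $(1+\beta)/(3\beta+2)<3/4$ when $\beta<1$. Summing (3) over $j$ now gives $\mathrm E\|\widehat f-f\|^2\le Cn^{-\rho}+C(\ln n)/n$, which is the upper bound.

*Step 6: the lower bound.* Let $X$ be uniform on $[0,1]^d$, and extend $F_x$ to $\mathbb R^d$ by truncating each coordinate to $[0,1]$. We use Assouad's lemma [19, Chapter 2] in the following form. Suppose that $M$ binary parameters control $f$ on disjoint sets, that each changes $f$ by a squared distance between $c/n$ and $C/n$, and that always $f\ge1/4$. Then the minimax risk is at least a constant times $M/n$.

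For a nondecreasing function $\eta:[0,1]^d\to[0,1]$, put

$$F^0_x(t)=t-\eta(x)t(1-t)/2,\qquad f^0_x(t)=1+\eta(x)(t-1/2),\qquad0\le t\le1. \tag{11}$$

First take $\eta(x)=(x_1+\dots+x_d)/d$, $b=n^{-1/\Lambda}$ and $h=b^{\beta+1}$. Add to $F^0$ the terms

$$\pm c_0h\,\phi\{(x-z_i)/h\}\,\chi\{(t-t_k)/b\},$$

where $\phi$ and $\chi$ are fixed smooth bumps. The $M\asymp h^{-d}b^{-1}$ terms are given disjoint supports in $[0,1]^d\times[1/4,3/4]$. On this set $\partial F^0/\partial x_a\le-3/(32d)$. The perturbation has $x$-derivatives of order $c_0$, and its $t$-derivative has Hölder norm of order $c_0$. For small $c_0$, therefore, (a) and (b) hold and $f\ge1/4$. Each sign changes $f$ by a squared distance of order $b^{2\beta}h^db=1/n$. The risk is thus at least $cM/n\asymp n^{-2\beta/\Lambda}$.

Next divide $[0,1]^d$ into cubes indexed by $\{1,\dots,q\}^d$, with $q=\lceil n^{1/d}\rceil$. In (11), let $\eta=0$ on the cubes with index sum below $q+d-1$, and $\eta=1$ on those with index sum above it. On each of the remaining $M\asymp q^{d-1}$ cubes, let $\eta$ be $0$ or $1$ freely. Every such $\eta$ is nondecreasing, and the lemma gives the bound $cn^{-1/d}$. □

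**Remark 1.** For $d=1$, resolving $f$ at scale $b$ in the response requires scale $h=b^{\beta+1}$ in the covariate. The optimal value $h=n^{-(\beta+1)/(3\beta+2)}$ is smaller than the scale $n^{-1/3}$ of isotonic regression. The density thus calls for *less* smoothing in the covariate than the distribution function does. In twice differentiable models the opposite is true, the two scales being $n^{-1/6}$ and $n^{-1/5}$.

**Remark 2.** If $d\ge3$ and $\beta\ge(d+1)/(d-2)$, the rate is $n^{-1/d}$. This is also the lower bound for a single bounded isotonic regression function [12], so the whole conditional density is then no harder to estimate than the conditional mean. At $\beta=(d+1)/(d-2)$, inequality (4) alone would leave a factor $\ln n$. It is removed by (5) and the truncation in (7).

The same rate governs the excess logarithmic score of density forecasts.

**Corollary 1.** *Restrict $\mathcal P$ to the laws for which every $f_x$ is a probability density on $[0,1]$ with $f_x\ge1/4$. Over estimators that are probability densities, the minimax value of $\mathrm E\iint f_x\ln(f_x/\check f_x)\,dy\,P_X(dx)$ is of exact order $n^{-\rho}$.*

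**Proof.** Project each $\widehat f_x$ in $L_2[0,1]$ onto the convex set of densities bounded below by $1/4$. This does not increase the error, and $\int f\ln(f/g)\le4\int(f-g)^2$ for $g$ in that set. Conversely, for every density $g$,

$$\int f\ln(f/g)\ge\int(\sqrt f-\sqrt g)^2\ge\frac1{4L}\int\{f-\min(g,L)\}^2,$$

and the laws in Step 6 belong to the restricted class. □

We close this section by relating Theorem 1 to earlier work. The minimax and adaptive results for conditional densities in [1,3,10,16] assume smoothness in the covariates. The isotonic theory in [4,13,17] concerns distribution functions. The exponent $2\beta/\Lambda$ is the usual anisotropic one for smoothness $\beta$ in $y$ and $\beta/(\beta+1)$ in each covariate. The closest smoothness classes are those with direction-dependent integrability, studied in white noise in [15].

Several tools are borrowed. Step 1 is Barron's complexity regularization [2]. Penalized dyadic trees and their economical encoding come from [5,9]. Inequality (5) is in the spirit of the estimates for functions of bounded variation in [7]. The last construction in Step 6 is the antichain argument used in [12].

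## 3. Comparison with kernel smoothers of distribution function estimators

Let $d=1$, and let $\mathcal P_0\subset\mathcal P$ consist of the laws for which $X$ is uniform on $[0,1]$ and every $f_x$ is a probability density on $[0,1]$. To exclude boundary effects of the kernel, put $I_0=[1/4,3/4]$ and use the risk

$$R_n(\widetilde f)=\sup_{\mathcal P_0}\mathrm E\int_0^1\!\!\int_{I_0}\{\widetilde f_x(y)-f_x(y)\}^2\,dy\,dx.$$

By Theorem 1 and the first construction in Step 6, its minimax order is still $n^{-2\beta/(3\beta+2)}$.

Call $\widehat F$ *thresholdwise* if $\widehat F_x(t)\in[0,1]$ is a measurable function of $x$, $t$ and the pairs $(X_i,\mathbf 1(Y_i\le t))$, and equals $0$ for $t<0$ and $1$ for $t>1$. Any binary regression method may thus be used at each threshold. Examples are isotonic distributional regression and the weighted empirical distribution behind Rosenblatt's estimator [18].

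Given such an $\widehat F$, define $\widetilde f$ by the last expression in (1). The kernel $K$ may depend on $n$, but is the same for all $(x,y)$. It is absolutely continuous, $K'$ is integrable, and $\|K\|_1\le A_0$ for a fixed $A_0\ge1$.

**Theorem 2.** *Estimators of this form have the following properties, for all large $n$.*

(i) *If $\beta\le1$, there are a thresholdwise $\widehat F$ and a nonrandom $K$ supported in $[-1/8,1/8]$ such that $R_n(\widetilde f)\le Cn^{-2\beta/(3\beta+2)}$.*

(ii) *If $\beta>1$ and $\varepsilon>0$, then every thresholdwise $\widehat F$ and every nonrandom $K$ supported in $[-1/8,1/8]$ satisfy*

$$R_n(\widetilde f)\ge c\,n^{-\rho_1-\varepsilon},\qquad\rho_1=\frac{2\beta(4\beta+2)}{(4\beta+1)(3\beta+3)}<\frac{2\beta}{3\beta+2}.$$

(iii) *Let $\beta>0$, and let $\widehat F$ be thresholdwise with $\sup_{\mathcal P_0}\mathrm E\|\widehat F-F\|^2\le A_1n^{-2/3}$ for a fixed $A_1$. Then $R_n(\widetilde f)\ge c\,n^{-2\beta/(3\beta+3)}$, even if $K$ depends on all the data.*

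**Proof.** Throughout, $F^0$ is given by (11) with $\eta(x)=x$, and $\chi\ge0$ is a smooth function supported in $[3/8,5/8]$ with $\int\chi=1$.

*Part (i).* Take $b=n^{-1/(3\beta+2)}$ and divide $[0,1]$ into equal cells of length $h\asymp b^{\beta+1}$. Let $\widehat F_x$ be the empirical distribution function of the responses in the cell of $x$, or the uniform one if that cell is empty. Let $K$ be a fixed smooth density rescaled to $[-b,b]$. The variance is $O\{(nhb)^{-1}\}$, the squared smoothing bias in $y$ is $O(b^{2\beta})$, and empty cells are exponentially unlikely.

For $x,x'$ in one cell, $g=K*(F_x-F_{x'})$ satisfies $|g|\le1$ and $|g''|\le Cb^{\beta-1}$ on $[1/8,7/8]$. Let $\zeta\ge0$ be smooth, supported in that interval and equal to $1$ on $I_0$. Then

$$\int\zeta(g')^2=-\int\zeta gg''+\frac12\int\zeta''g^2\le Cb^{\beta-1}\|F_x-F_{x'}\|_1.$$

By (a), the suprema of $\|F_x-F_{x'}\|_1$ over the cells add up to at most $1$. The integrated squared bias in $x$ is therefore $O(hb^{\beta-1})$. All three terms are $O(b^{2\beta})$.

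*Part (ii).* We show that the sensitivity of $\widetilde f$ to a perturbation factorizes over the frequencies in $x$ and in $y$. A small bias then forces sensitivity on a whole rectangle of frequencies, which costs too much variance.

We may assume that $\varepsilon$ is small and that $R=R_n(\widetilde f)+1/n$ is finite. Let $\tau=1/\lceil n^{1/3+\varepsilon}\rceil$ and $r=\lceil2/\varepsilon\rceil$. Frequencies $\omega$ range over the positive multiples of $4\pi$. Let $\omega_0$ be the smallest frequency with $\tau\omega_0^{\beta+1}\ge1$. Put $\omega_1=c_1R^{-1/(2\beta)}$, where $c_1\le1$ will be fixed below. If $\omega_1<\omega_0$, then $R\ge c\tau^{2\beta/(\beta+1)}\ge cn^{-\rho_1-2\varepsilon}$. So assume $\omega_1\ge\omega_0$, and let $\Omega$ be the set of frequencies in $[\omega_1,2\omega_1]$.

*A prior.* Divide $[0,1)$ into blocks of length $\tau$. For a block $S=[x_S,x_S+\tau)$ and $z\in S$, define

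$$s_z(x)=\{x-x_S-\tau\mathbf 1(x\ge z)\}\mathbf 1_S(x),\qquad \xi_{\omega,\alpha}(t)=c_0\tau^{-1}\omega^{-\beta-1}\chi(t)\{1+\cos(\omega t+\alpha)\}.$$

On each block add $\lambda s_z(x)\xi_{\omega,\alpha}(t)$ to $F^0_x(t)$. The parameters are drawn independently of each other and across blocks:

- $\lambda$ is uniform on $\{0,1/r,\dots,1\}$;
- $z$ is uniform on $S$;
- $\alpha$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$;
- $\omega$ equals $\omega_0$ with probability $1/2$, and is otherwise uniform on $\Omega$.

The function $s_z$ vanishes at both ends of $S$, has slope $1$ apart from one downward jump, and is bounded by $\tau$. Also $0\le\xi_{\omega,\alpha}\le Cc_0$, and $\tau\xi'_{\omega,\alpha}$ has Hölder norm at most $Cc_0$. For small $c_0$ all these laws therefore belong to $\mathcal P_0$.

There is a block $S$, and a choice of the parameters on the other blocks, for which the risk on $S\times I_0$, averaged over the parameters of $S$, is at most $R\tau$. Fix them. Let $\mathrm E_0$ denote expectation when $\lambda=0$ on $S$.

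*The variance.* On $S$, let $e_\nu(x)=(2/\tau)^{1/2}\sin\{\pi\nu(x-x_S)/\tau\}$, $\nu\ge1$. For $u\in L_2(S)$ and smooth $\xi$ supported in $[3/8,5/8]$, the score of the perturbation $u(x)\xi(t)$ is

$$V(u,\xi)=\sum_iu(X_i)\xi'(Y_i)/f^0_{X_i}(Y_i).$$

Its conditional expectation given the data at threshold $t$ is

$$\xi(t)\sum_iu(X_i)\frac{\mathbf 1(Y_i\le t)-F^0_{X_i}(t)}{F^0_{X_i}(t)\{1-F^0_{X_i}(t)\}}. \tag{12}$$

Because $\widehat F$ is thresholdwise, it follows that

$$\mathrm E_0\Big\{V(e_\nu,\xi)\int_S\widehat F_x(t)e_\nu(x)\,dx\Big\}=w_\nu(t)\xi(t)$$

for a function $w_\nu$ that does not depend on $\xi$. Put

$$\bar w_\nu=\int w_\nu\chi,\qquad\varphi(\omega)=\int K(y)e^{-\mathrm i\omega y}dy,\qquad\xi_\omega(t)=\frac{\chi(t)e^{\mathrm i\omega t}}{\mathrm i\omega}.$$

The function $K'*(w_\nu\xi_\omega)$ is supported in $I_0$. Hence the coefficient $a_{\nu\omega}=\int_S\int_{I_0}\widetilde f_x(y)e_\nu(x)e^{-\mathrm i\omega y}\,dy\,dx$ satisfies

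$$\mathrm E_0\{a_{\nu\omega}V(e_\nu,\xi_\omega)\}=\varphi(\omega)\bar w_\nu. \tag{13}$$

This score has mean zero and variance at most $Cn$. The Cauchy–Schwarz and Bessel inequalities give

$$\sum_{\nu,\omega}|\varphi(\omega)\bar w_\nu|^2\le Cn\sum_{\nu,\omega}\operatorname{var}_0(a_{\nu\omega})\le CnR\tau. \tag{14}$$

*The bias.* For fixed $(z,\alpha,\omega)$, define $H(\lambda)\in L_2(S)$ by

$$H(\lambda)(x)=\int_{I_0}\{\mathrm E_\lambda\widetilde f_x(y)-f^\lambda_x(y)\}e^{-\mathrm i\omega y}\,dy,$$

where $\mathrm E_\lambda$ and $f^\lambda$ refer to the law with amplitude $\lambda$ on $S$. The prior mean of $\|H(\lambda)\|_2^2$ is at most $R\tau$.

The likelihood ratio of the data at threshold $t$ is $\prod_i(1+\lambda Z_i)$. Here the $Z_i$ are the terms of (12), including the factor $\xi(t)$, for $u=s_z$ and $\xi=\xi_{\omega,\alpha}$. They are independent and centred, with variance at most $C\tau^3$. The coefficient of $\lambda^q$ in $\mathrm E_\lambda\widehat F_x(t)$ is thus at most $(Cn\tau^3)^{q/2}$ in absolute value. For $q\ge1$ it vanishes unless $t\in[3/8,5/8]$.

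We have $n\tau^3\le n^{-3\varepsilon}$ and $|\omega\varphi(\omega)|\le2A_0n$. Consequently, on $[0,1]$, $H$ is within $C\tau^{1/2}n^{-2}$ of its Taylor polynomial of degree $r$ at $0$. Lagrange interpolation of this polynomial gives

$$\|H'(0)\|_2^2\le C\sum_{q=0}^r\|H(q/r)\|_2^2+C\tau n^{-4}.$$

The prior mean of $\|H'(0)\|_2^2$ is therefore at most $CR\tau$.

Now $H'(0)=G_\omega(s_z,\xi_{\omega,\alpha})$, where

$$G_\omega(u,\xi)(x)=\int_{I_0}\big[\mathrm E_0\{\widetilde f_x(y)V(u,\xi)\}-u(x)\xi'(y)\big]e^{-\mathrm i\omega y}\,dy$$

is bilinear and continuous in $u$. We use three identities:

$$\xi_\omega=\frac{\tau\omega^\beta}{2\mathrm ic_0}\sum_\alpha e^{-\mathrm i\alpha}\xi_{\omega,\alpha},\qquad\langle s_z,e_\nu\rangle=-\frac{\sqrt2\,\tau^{3/2}}{\pi\nu}\cos\frac{\pi\nu(z-x_S)}\tau,$$

and $\langle G_\omega(e_\nu,\xi_\omega),e_\nu\rangle=\varphi(\omega)\bar w_\nu-1$, which follows from (13). The cosines are orthogonal as functions of $z$. Averaging over $z$ and $\alpha$ therefore gives

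$$\mathrm E_\omega\Big\{\omega^{-2\beta}\sum_\nu\nu^{-2}|1-\varphi(\omega)\bar w_\nu|^2\Big\}\le C_3R, \tag{15}$$

where $\mathrm E_\omega$ is the prior mean over $\omega$, and $C_3$ does not depend on $c_1$.

*Combining the two bounds.* Choose $c_1$ so that $2C_3R(2\omega_1)^{2\beta}\le1/4$, and let $D=\lfloor(8C_3R\omega_0^{2\beta})^{-1}\rfloor\ge1$. By (15), the mean of $|1-\varphi(\omega_0)\bar w_\nu|^2$ over $\nu\le D$ is at most $1/4$. So are its value at $\nu=1$ and the mean of $|1-\varphi(\omega)\bar w_1|^2$ over $\Omega$. Hence

$$\sum_{\nu\le D}|\varphi(\omega_0)\bar w_\nu|^2\ge\frac D4,\qquad\sum_{\omega\in\Omega}|\varphi(\omega)\bar w_1|^2\ge\frac{\#\Omega}4,\qquad\frac12\le|\varphi(\omega_0)\bar w_1|\le\frac32.$$

Multiply the two sums and divide by $|\varphi(\omega_0)\bar w_1|^2$. This shows that the left side of (14) is at least $cD\omega_1$. Thus $nR\tau\ge cR^{-1-1/(2\beta)}\omega_0^{-2\beta}$, that is,

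$$R^{(4\beta+1)/(2\beta)}\ge c\,n^{-1}\tau^{(\beta-1)/(\beta+1)}.$$

In both cases $R\ge cn^{-\rho_1-2\varepsilon}$. The term $1/n$ in $R$ is negligible and $\varepsilon$ is arbitrary, so the bound in (ii) follows. The inequality $\rho_1<2\beta/(3\beta+2)$ simplifies to $\beta>1$.

*Part (iii).* Let $h=1/\lceil n^{1/3}/\varepsilon\rceil$ for a small constant $\varepsilon$, and put $b=h^{1/(\beta+1)}$ and $\xi(t)=\chi(t)\sin(t/b)$. Take a smooth $\phi$ supported in $[0,1]$, orthogonal to affine functions, with $\int\phi^2=1$. For $0\le i<1/h$, let $\phi_i(x)=\phi(x/h-i)$. With independent uniform signs $\sigma_i$, put $\phi_\sigma=\sum_i\sigma_i\phi_i$. As in Step 6, the laws

$$F_x(t)=F_x^0(t)+c_0h\,\phi_\sigma(x)\xi(t)$$

belong to $\mathcal P_0$. Expectations below include the signs.

Let $T_i(t)=\int\phi_i(x)\widehat F_x(t)\,dx$ and $Z=\sum_i\sigma_iT_i$. These functions vanish outside $[0,1]$. Since $F^0$ is affine in $x$, Bessel's inequality gives

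$$\mathrm E\int\sum_iT_i^2\,dt\le h\,\mathrm E\|\widehat F-F^0\|^2\le Chn^{-2/3}.$$

Given the data at threshold $t$, the $T_i(t)$ are fixed and the signs are independent. Denote their conditional means by $m_i(t)$. Given the covariates, the mean of $m_i^2(t)$ is at most the squared Hellinger distance between the two possible laws of the indicators in cell $i$. Each observation contributes at most $Ch^2$ to that distance, so $\mathrm E\sum_im_i^2(t)\le Cnh^2$.

The conditional second moment of $Z(t)$ is at most $(1+\sum_im_i^2)\sum_iT_i^2$. Since $nh^2\to\infty$, the Cauchy–Schwarz inequality yields

$$\mathrm E\|Z\|_1\le C(hn^{-2/3}\,nh^2)^{1/2}\le C\varepsilon^{1/2}h.$$

On the other hand,

$$\iint\{f_x(y)-\widetilde f_x(y)\}\phi_\sigma(x)\xi'(y)\,dy\,dx=c_0h\|\xi'\|_2^2+\int(K*Z)\,\xi''.$$

Here $\|\xi'\|_2^2\asymp b^{-2}$. Whatever $K$ is, the last integral is at most $CA_0b^{-2}\|Z\|_1$ in absolute value. For small $\varepsilon$, the left side therefore has expectation at least $chb^{-2}$. It is also at most $\|\xi'\|_2$ times the square root of the loss. Hence $R_n(\widetilde f)\ge c(h/b)^2\asymp n^{-2\beta/(3\beta+3)}$. □

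**Corollary 2.** *Let $\widehat F$ be isotonic distributional regression: for each $t$, the nonincreasing least squares fit to the indicators $\mathbf 1(Y_i\le t)$, interpolated linearly between design points and constant beyond them. For $A_0$ large enough, the smallest value of $R_n(\widetilde f)$ over all kernels, data-driven or not, is of exact order $n^{-2\beta/(3\beta+3)}$.*

**Proof.** The condition in (iii) follows from a classical argument (compare [21]), which we give for random design. Fix $t$, and write $M(x)=1-F_x(t)$ and $\widehat M(x)=1-\widehat F_x(t)$. Let $h\ge1/n$, and suppose that $(x,x+h]$ contains $k\ge1$ design points. Consider the runs of at least $k$ consecutive design points that end at the last of these. By the min–max formula, $\widehat M(x)-M(x+h)$ is at most the largest absolute average of the centred indicators over such runs. Doob's inequality, applied on dyadic ranges of the run length, bounds the conditional second moment of this maximum by $C/k$. Hence

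$$\mathrm E\{\widehat M(x)-M(x)\}_+^2\le C/(nh)$$

whenever $x+h\le1$ and $M(x+h)-M(x)\le(nh)^{-1/2}$. Since $M$ is monotone with values in $[0,1]$, these requirements fail on a set of measure at most $2h(nh)^{1/2}$.

For each $x$ use the largest admissible $h=2^{-i}n^{-1/3}\ge1/n$, $i\ge0$, or the bound $1$ if there is none. The integral over $x$ is then at most $Cn^{-2/3}+C\sum_h(h/n)^{1/2}\le Cn^{-2/3}$. The negative part is treated symmetrically, so (iii) applies.

Conversely, a smooth compactly supported kernel of order $\lceil\beta\rceil$ with bandwidth $b$ has risk at most $C(b^{2\beta}+b^{-2}n^{-2/3})$. Take $b=n^{-1/(3\beta+3)}$. □

**Remark 3.** The Bernstein estimator of [14] also smooths across thresholds, so Theorem 2 does not cover it. For orders $m\le n$ it admits a direct lower bound. Take $\eta(x)=\mathbf 1(x>1/2)$ in (11), so that $\int_{1/2}^{3/4}f_x$ jumps by $1/32$ at $x=1/2$. The same integral of the estimator is a Bernstein polynomial of degree $m-1$ in the empirical distribution function of $X$. Its coefficients lie in $[0,(1+m/n)^2]$, so its derivative near $1/2$ is $O(m^{1/2})$. With probability tending to one, the error therefore exceeds a constant on an interval of length $cm^{-1/2}$, and $R_n\ge cm^{-1/2}$. For bounded bandwidths, condition (d) of [14] implies $m=o(n^{3/5})$, and then $R_n\ge cn^{-3/10}$.

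Table 1 collects the results for one covariate and $\beta=2$.

**Table 1.** Worst-case mean integrated squared error $R_n$ for $\beta=2$.

| Estimator | $R_n$ |
|---|---|
| Estimator (2), and the minimax risk | exact order $n^{-1/2}$ |
| Any thresholdwise estimator, with a kernel as in Theorem 2(ii) | at least $cn^{-40/81-\varepsilon}$ |
| Isotonic distributional regression with the best kernel | exact order $n^{-4/9}$ |
| Bernstein estimator, tuned as in the theorem of [14] | at least $cn^{-3/10}$ |

We do not know whether the exponent $\rho_1$ is sharp. All comparisons concern worst-case rates, and the constant $A$ in (2) was chosen for the proof and has not been calibrated for finite samples.

## References

[1] N. Akakpo, C. Lacour, Inhomogeneous and anisotropic conditional density estimation from dependent data, Electron. J. Stat. 5 (2011) 1618–1653.

[2] A.R. Barron, Complexity regularization with application to artificial neural networks, in: Nonparametric Functional Estimation and Related Topics, Kluwer, Dordrecht, 1991, pp. 561–576.

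[3] K. Bertin, C. Lacour, V. Rivoirard, Adaptive pointwise estimation of conditional density function, Ann. Inst. Henri Poincaré Probab. Stat. 52 (2016) 939–980.

[4] M. Bladt, A. Henzi, B. van den Heuvel, J. Ziegel, Survival isotonic distributional regression, arXiv:2608.02914 (2026).

[5] A. Cohen, W. Dahmen, I. Daubechies, R. DeVore, Tree approximation and optimal encoding, Appl. Comput. Harmon. Anal. 11 (2001) 192–226.

[6] A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms, Appl. Comput. Harmon. Anal. 1 (1993) 54–81.

[7] A. Cohen, R. DeVore, P. Petrushev, H. Xu, Nonlinear approximation and the space $BV(\mathbb R^2)$, Amer. J. Math. 121 (1999) 587–628.

[8] A. Derumigny, J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, Ann. Statist. 51 (2023) 1510–1533. (General background for the information inequality used in (14).)

[9] D.L. Donoho, CART and best-ortho-basis: a connection, Ann. Statist. 25 (1997) 1870–1911.

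[10] S. Efromovich, Conditional density estimation in a regression setting, Ann. Statist. 35 (2007) 2504–2535.

[11] O.P. Faugeras, A quantile-copula approach to conditional density estimation, J. Multivariate Anal. 100 (2009) 2083–2099.

[12] Q. Han, T. Wang, S. Chatterjee, R.J. Samworth, Isotonic regression in general dimensions, Ann. Statist. 47 (2019) 2440–2471.

[13] A. Henzi, J.F. Ziegel, T. Gneiting, Isotonic distributional regression, J. R. Stat. Soc. Ser. B 83 (2021) 963–993.

[14] P. Janssen, J. Swanepoel, N. Veraverbeke, Smooth copula-based estimation of the conditional density function with a single covariate, J. Multivariate Anal. 159 (2017) 39–48.

[15] G. Kerkyacharian, O. Lepski, D. Picard, Nonlinear estimation in anisotropic multi-index denoising, Probab. Theory Related Fields 121 (2001) 137–170.

[16] M. Li, M. Neykov, S. Balakrishnan, Minimax optimal conditional density estimation under total variation smoothness, Electron. J. Stat. 16 (2022) 3937–3972.

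[17] A. Mösching, L. Dümbgen, Monotone least squares and isotonic quantiles, Electron. J. Stat. 14 (2020) 24–49.

[18] M. Rosenblatt, Conditional probability density and regression estimators, in: Multivariate Analysis II, Academic Press, New York, 1969, pp. 25–31.

[19] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[20] E.-M. Walz, A. Henzi, J. Ziegel, T. Gneiting, Easy uncertainty quantification (EasyUQ): generating predictive distributions from single-valued model output, SIAM Rev. 66 (2024) 91–122.

[21] C.-H. Zhang, Risk bounds in isotonic regression, Ann. Statist. 30 (2002) 528–555.
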